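# Bayesian Nonparametric Estimation of the Median: A Direct Computation of the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is drawn from $F(x-\theta)$. The location $\theta$ has an arbitrary prior distribution, and $F$ independently has a Dirichlet prior constrained to have median 0. Doss (1985) found the marginal posterior of $\theta$ when the base measure has median 0 and a continuous density. We give a short proof of his theorem, which needs the density but not its continuity. The proof checks one exact identity on rectangles and then applies Bayes' formula. All that it uses about the Dirichlet process is the formula for the moments of a finite-dimensional Dirichlet distribution. The same argument covers quantiles.

*Key words and phrases.* Dirichlet process priors, median, quantiles, dominating measure, regular conditional distribution.

## 1. Introduction and summary

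Suppose that $X_i=\theta+\varepsilon_i$, $i=1,\dots,n$, where the errors are a sample from an unknown distribution $F$ with median 0, and that $\theta$ is to be estimated. A Bayesian analysis requires a prior on $F$ that respects the constraint on the median. Doss (1985) obtained one by placing independent Dirichlet processes on the two half-lines and giving each the weight $\frac12$.

His main result, Theorem 1 of that paper, says that the data multiply the prior of $\theta$ by two factors. The first is a product of base densities over the *distinct* observations. The second depends only on how many observations lie on each side of $\theta$. His proof conditions on small cubes around the data and expands their probabilities by means of the gamma process. It then identifies the limit with the help of a differentiation theorem of Pfanzagl (1979).

This paper proves the theorem without approximating the data by cubes. Once $F$ is averaged out, the laws of the sample for the various values of $\theta$ all have densities with respect to one explicit measure $\Lambda$, and these densities are a constant times Doss's two factors. To see this, it is enough to evaluate both sides on a rectangle whose sides are pairwise equal or disjoint. The two evaluations give the same product of $n$ numbers.

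Section 2 describes the model. Section 3 contains the theorem and its proof, and Section 4 compares the proof with other derivations. Section 5 treats quantiles, including Doss's Theorem 3. His Theorem 2, on priors of the neutral to the right type, is stated in his paper without proof and is not considered here.

The posterior formulas below are known, as are the ingredients of the proof. For mixtures of ordinary Dirichlet processes, the product over distinct observations is due to Antoniak (1974, Lemma 1). So is the idea of building a likelihood one observation at a time, treating new and repeated values differently. Diaconis and Freedman (1986) studied the location problem for ordinary and symmetrized Dirichlet priors. Hjort (1986) extended Doss's formula to priors with prescribed masses on several sets. An account is in Hjort (1996, Section 3.2); Section 2.5 of that paper derives the unconstrained formula from Dirichlet moments on small intervals.

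The closest recent work is that of Lee, Lee, Lee and Jo (2025). They express the law of a sample from a constrained Dirichlet process as a reweighted Pólya urn law (their Example 2.1). They also obtain posteriors under general constraints when the prior on the parameter has a density (their Theorem 3.1). The measure $\Lambda$ is the urn measure of Blackwell and MacQueen (1973), left unnormalized and started from a multiple $\lambda$ of Lebesgue measure. In the notation of Last and Picker (2026) it is $\lambda^{[n]}$. The contribution here is the direct verification against $\Lambda$, which removes the need both for the limiting argument and for the posterior theory of the Dirichlet process.

## 2. Preliminaries

**2.1. The basic setup.** Let $F$ be a random probability measure on $\mathbb R$, and let $\theta$ be independent of $F$ with an arbitrary distribution $\nu$. Given $(F,\theta)$, the coordinates of $X=(X_1,\dots,X_n)$ are independent with common law $F(\,\cdot-\theta)$. Thus, for Borel sets $A\subset\mathbb R$ and $B\subset\mathbb R^n$,

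$$
P\{\theta\in A;\ X\in B\}=\int_A P_\theta(B)\,\nu(d\theta), \tag{2.1}
$$

where $P_\theta$ is the probability measure on $\mathbb R^n$ with

$$
P_\theta(B_1\times\dots\times B_n)=E\prod_{i=1}^n F(B_i-\theta). \tag{2.2}
$$

The expectation in (2.2) is over $F$, with $\theta$ held fixed.

**2.2. The prior $\mathscr D_\alpha^*$.** Let $\beta$ be a measure on $\mathbb R$ with total mass $b\in(0,\infty)$. Following Ferguson (1973), we write $G\sim\mathscr D_\beta$ if $G$ is a random probability measure such that, for every finite Borel partition $C_1,\dots,C_l$ of $\mathbb R$, the vector $(G(C_1),\dots,G(C_l))$ is Dirichlet with parameters $\beta(C_1),\dots,\beta(C_l)$. A coordinate whose parameter is 0 vanishes almost surely.

For nonnegative integers $s_1,\dots,s_l$ with sum $s$,

$$
E\prod_{j=1}^l G(C_j)^{s_j}=\frac{\Gamma(b)}{\Gamma(b+s)}\prod_{j=1}^l\ \prod_{r=0}^{s_j-1}\bigl(\beta(C_j)+r\bigr).
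$$

Indeed, multiplying the Dirichlet density by this monomial raises the $j$th parameter by $s_j$, so the expectation is a ratio of two normalizing constants. If $\beta(C_j)=0<s_j$ for some $j$, both sides are 0.

We use this formula with the factors listed one at a time. If $B_1,\dots,B_s$ are nonempty Borel sets, any two of which are equal or disjoint, it reads

$$
E\prod_{i=1}^s G(B_i)=\frac{\Gamma(b)}{\Gamma(b+s)}\prod_{i=1}^s\bigl(\beta(B_i)+r_i\bigr),
\qquad r_i=\#\{j<i: B_j=B_i\}. \tag{2.3}
$$

Now let $\alpha$ be a finite nonnull measure on $\mathbb R$ such that $\alpha_0=\alpha/\alpha(\mathbb R)$ has a Borel density $\alpha_0':\mathbb R\to[0,\infty)$. Write $\alpha_-$ and $\alpha_+$ for the restrictions of $\alpha$ to $(-\infty,0]$ and $(0,\infty)$. Assume that $\alpha_0$ has median 0, so that each restriction has mass

$$
a=\tfrac12\alpha(\mathbb R).
$$

Symmetry of $\alpha$ is not assumed. Doss's prior $\mathscr D_\alpha^*$ is the law of

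$$
F=\tfrac12F_-+\tfrac12F_+,\qquad F_-\sim\mathscr D_{\alpha_-}\ \text{ and }\ F_+\sim\mathscr D_{\alpha_+}\ \text{ independent}. \tag{2.4}
$$

## 3. The posterior distribution of $\theta$

We seek a regular conditional distribution of $\theta$ given $X$. This is a family of probability measures $\nu_x$, $x\in\mathbb R^n$, such that for all Borel sets $A$ and $B$ the map $x\mapsto\nu_x(A)$ is measurable and

$$
P\{\theta\in A;\ X\in B\}=\int_B\nu_x(A)\,P\{X\in dx\}. \tag{3.1}
$$

**Notation.**

**N1.** With $k=\#\{i:x_i\le\theta\}$, put
$$
M(x,\theta)=\frac1{\Gamma(a+k)\,\Gamma(a+n-k)}.
$$
Thus $k=nF_n(\theta)$, where $F_n$ is the empirical distribution function of $x_1,\dots,x_n$.

**N2.** Put $g_i(x,\theta)=1$ if $x_i\in\{x_1,\dots,x_{i-1}\}$, and $g_i(x,\theta)=\alpha_0'(x_i-\theta)$ otherwise. Then $g_i$ is a Borel function of $x_1,\dots,x_i$ and $\theta$, and
$$
\prod_{i=1}^n g_i(x,\theta)={\prod}^{*}\alpha_0'(x_i-\theta),
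$$
where the star means that each distinct value among the $x_i$ is used once.

**N3.** Let $\lambda$ be $\alpha(\mathbb R)$ times Lebesgue measure, and let $\delta_y$ be the unit mass at $y$. Define a measure on $\mathbb R^n$ by
$$
\Lambda(dx)=\lambda(dx_1)\,(\lambda+\delta_{x_1})(dx_2)\cdots(\lambda+\delta_{x_1}+\dots+\delta_{x_{n-1}})(dx_n),
$$
where $x_n$ is integrated first and $x_1$ last. This measure does not involve $\theta$. It is $\sigma$-finite, since $\Lambda(I^n)=\prod_{r=0}^{n-1}(\lambda(I)+r)<\infty$ for every bounded interval $I$.

**Theorem 1.** *Let $F\sim\mathscr D^*_\alpha$, where $\alpha_0$ has median 0 and a density $\alpha_0'$, which need not be continuous. Let $\theta\sim\nu$ and $X$ be as in Section 2.1. Then $\theta$ has a regular conditional distribution $\nu_x$ given $X=x$ that is absolutely continuous with respect to $\nu$. For almost every $x$ under the law of $X$,*

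$$
\nu_x(d\theta)=c(x)\Bigl({\prod}^{*}\alpha_0'(x_i-\theta)\Bigr)M(x,\theta)\,\nu(d\theta), \tag{3.2}
$$

*with a normalizing constant $0<c(x)<\infty$.*

**Proof.** Put $L(x,\theta)=2^{-n}\Gamma(a)^2M(x,\theta)\prod_{i=1}^n g_i(x,\theta)$. We show that for every $\theta$ and every Borel set $B\subset\mathbb R^n$,

$$
P_\theta(B)=\int_B L(x,\theta)\,\Lambda(dx). \tag{3.3}
$$

Fix $\theta$. First let $B=B_1\times\dots\times B_n$, where the sides are nonempty, any two are equal or disjoint, and each is contained in $(-\infty,\theta]$ or in $(\theta,\infty)$. Let $k$ be the number of indices $i$ with $B_i\subset(-\infty,\theta]$, and let $r_i=\#\{j<i:B_j=B_i\}$. By (2.4), the expectation in (2.2) is $2^{-n}$ times the product of a moment of $F_-$ of order $k$ and a moment of $F_+$ of order $n-k$. Equal sides lie in the same half-line, so (2.3) gives

$$
P_\theta(B)=\frac{2^{-n}\,\Gamma(a)^2}{\Gamma(a+k)\,\Gamma(a+n-k)}\prod_{i=1}^n\bigl(\alpha(B_i-\theta)+r_i\bigr). \tag{3.4}
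$$

On the right side of (3.3), the factor $2^{-n}\Gamma(a)^2M(x,\theta)$ is constant on $B$ and equals the fraction in (3.4). Moreover, whenever $x_j\in B_j$ for all $j<i$,

$$
\int_{B_i}g_i(x,\theta)\,(\lambda+\delta_{x_1}+\dots+\delta_{x_{i-1}})(dx_i)=\alpha(B_i-\theta)+r_i. \tag{3.5}
$$

Here $\lambda$ contributes $\alpha(B_i-\theta)$, because $g_i=\alpha_0'(x_i-\theta)$ for all but finitely many $x_i$. The mass $\delta_{x_j}$ contributes 1 if $B_j=B_i$ and 0 otherwise. Integrating out $x_n,\dots,x_1$ in turn by (3.5) yields the product in (3.4). So (3.3) holds for this $B$.

Every Borel rectangle is a finite disjoint union of such rectangles: cut each side along the finite partition generated by all the sides and $(-\infty,\theta]$. Hence (3.3) holds for all Borel rectangles, including $\mathbb R^n$. Two probability measures that agree on rectangles are equal, and (3.3) follows.

The rest is Bayes' formula. By (2.1), (3.3) and Tonelli's theorem,

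$$
P\{\theta\in A;\ X\in B\}=\int_B\int_A L(x,\theta)\,\nu(d\theta)\,\Lambda(dx). \tag{3.6}
$$

Taking $A=\mathbb R$ shows that $X$ has $\Lambda$-density $h(x)=\int L(x,\theta)\,\nu(d\theta)$. In particular $h<\infty$ a.e. $[\Lambda]$, and $0<h(X)<\infty$ almost surely. Set $\nu_x(d\theta)=L(x,\theta)\nu(d\theta)/h(x)$ if $0<h(x)<\infty$, and $\nu_x=\nu$ otherwise. Then $\nu_x(A)$ is measurable in $x$, and the inner integral in (3.6) equals $\nu_x(A)h(x)$ a.e. $[\Lambda]$. This proves (3.1), and (3.2) holds with $c(x)=2^{-n}\Gamma(a)^2/h(x)$. $\square$

## 4. Some remarks about the proof

Doss was led to a limiting argument by the fact that no $\sigma$-finite measure dominates the sampling distributions indexed by $(F,\theta)$. For the marginal posterior of $\theta$, however, only the averages $P_\theta$ need to be dominated. The discreteness of $F$ causes $P_\theta$ to charge the diagonals $\{x_i=x_j\}$, and these do not move when $\theta$ changes.

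For example, let $n=2$. Then $\Lambda$ is $\lambda\times\lambda$ plus a copy of $\lambda$ on the diagonal, and

$$
L(x,\theta)=
\begin{cases}
\alpha_0'(x_1-\theta)\,\alpha_0'(x_2-\theta)\big/(4a^2), & k=1,\\[2pt]
\alpha_0'(x_1-\theta)\,\alpha_0'(x_2-\theta)\big/\bigl(4a(a+1)\bigr), & k\ne1,\ x_1\ne x_2,\\[2pt]
\alpha_0'(x_1-\theta)\big/\bigl(4a(a+1)\bigr), & x_1=x_2 .
\end{cases}
$$

The three cases have $P_\theta$-probabilities $\frac12$, $\frac a{2(a+1)}$ and $\frac1{2(a+1)}$.

Derivations by small cubes also begin with moments of the form (3.4); see Doss's equation (3.14). They keep only the leading term as the cubes shrink. One must then control the error as $\theta$ varies, deal with the tails of $\nu$, and show that the limit is a conditional distribution. Identity (3.5) replaces all three steps, because it accounts for the whole factor $\alpha(B_i-\theta)+r_i$ on sets of any size. This is also why continuity of $\alpha_0'$ plays no part.

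A shorter route than Doss's goes through the Pólya urn, in the manner of Antoniak (1974) or Lee, Lee, Lee and Jo (2025). It has three stages:

1. Obtain the urn law from Ferguson's theorem that the posterior of a Dirichlet process is again a Dirichlet process.
2. Transfer this to the constrained prior, either by conditioning on the signs of the errors or by disintegration.
3. Compare the resulting laws for different values of $\theta$, allowing for ties.

The proof in Section 3 replaces the first two stages by the finite-dimensional formula (3.4), and it carries out the third in the single line (3.5). It never forms a conditional law of $F$ or a predictive law of an observation, and it does not enumerate the patterns of ties. Apart from (2.3), it uses only basic integration theory and the fact that rectangles determine a probability measure.

## 5. Estimation of quantiles

The argument does not depend on there being two pieces, or on their weights being equal. Let $\alpha$ be a finite nonnull measure such that $\alpha_0$ has a density $\alpha_0'$, now with no condition on the median. Let $S_1,\dots,S_d$ be a Borel partition of $\mathbb R$ with $a_l=\alpha(S_l)>0$, and let $p_1,\dots,p_d$ be positive numbers with sum 1. Take independent Dirichlet processes $G_1,\dots,G_d$, the parameter of $G_l$ being the restriction of $\alpha$ to $S_l$, and put

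$$
F=p_1G_1+\dots+p_dG_d. \tag{5.1}
$$

**Theorem 2.** *Under these assumptions, with $\theta\sim\nu$ and $X$ as in Section 2.1, the conclusion of Theorem 1 holds with $M$ replaced by*

$$
K(x,\theta)=\prod_{l=1}^d\frac{p_l^{\,k_l}}{\Gamma(a_l+k_l)},\qquad k_l=\#\{i:x_i-\theta\in S_l\}. \tag{5.2}
$$

**Proof.** Keep N2 and N3, and put $L(x,\theta)=K(x,\theta)\prod_l\Gamma(a_l)\prod_i g_i(x,\theta)$. Fix $\theta$. Let $B$ be a rectangle whose sides are nonempty, pairwise equal or disjoint, and each contained in one of the sets $S_l+\theta$. The counts $k_l$ are constant on $B$, and (2.3) applied to each $G_l$ gives

$$
P_\theta(B)=\prod_{l=1}^d\frac{p_l^{\,k_l}\,\Gamma(a_l)}{\Gamma(a_l+k_l)}\ \prod_{i=1}^n\bigl(\alpha(B_i-\theta)+r_i\bigr).
$$

By (3.5), this equals $\int_BL(x,\theta)\,\Lambda(dx)$. Any Borel rectangle splits into finitely many rectangles of this kind, along the partition generated by its sides and the sets $S_l+\theta$. Hence (3.3) holds, and the last paragraph of the proof of Theorem 1 applies with $c(x)=\prod_l\Gamma(a_l)/h(x)$. $\square$

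For the $p$th quantile, $0<p<1$, take $S_1=(-\infty,0]$, $S_2=(0,\infty)$ and $(p_1,p_2)=(p,1-p)$. If $\alpha_0$ has $p$th quantile 0, then $a_1=p\,\alpha(\mathbb R)$ and $a_2=(1-p)\alpha(\mathbb R)$, and Theorem 2 becomes Theorem 3 of Doss (1985). For general $d$, with $a_l=p_l\,\alpha(\mathbb R)$, it is the location case of the formula of Hjort (1986). For $d=1$ the factor $K$ is constant, and only Antoniak's product over the distinct observations remains.
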